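# THE THRESHOLD 3√3/4 FOR THE SUN–BAI CONJUGATE GRADIENT METHOD AND ITS WORST-CASE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Bai asked whether a conjugate gradient method derived from their memory gradient method, which contains a constant $t\ge1$, converges under inexact line search. This article answers the question for the Wolfe, Goldstein and backtracking Armijo searches, with a restart whenever descent fails. On functions with a Lipschitz gradient and a bounded level set, $\liminf\|g_k\|=0$ is guaranteed if and only if $t\ge t^*=3\sqrt3/4$. For each $1\le t<t^*$ there is a smooth function of three variables on which the method takes unit steps, never restarts, and approaches a cycle of nonstationary points. For $t^*\le t\le3/2$ and small $\varepsilon$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$, over all dimensions and admissible steps, is determined up to constant factors. Its order is $\varepsilon^{-2}$ above the threshold and $\varepsilon^{-4}$ at the threshold.

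**Key words** Conjugate gradient method, counterexample, global convergence, lower bound.

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in R^n,\tag{1}$$

where $f$ has a Lipschitz continuous gradient $g$. With $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

We call it globally convergent if it stops at a stationary point or $\liminf\|g_k\|=0$.

Sun and Bai [1] combined the projected direction of Cheng [2] with a parameter whose numerator is that of Wei, Yao and Liu [3]. Their memory gradient method has the sufficient descent and angle properties under any line search, and converges for every value of a constant $t\ge1$. When the search is exact, it reduces to (2) with

$$\beta_k=\frac{\|g_k\|-g_k^\top g_{k-1}/\|g_{k-1}\|}{t\|d_{k-1}\|},\qquad t\ge1.\tag{3}$$

Their paper closes by asking whether (2), (3) is globally convergent under inexact line search.

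Existing theory gives part of the answer. For $t>2$ the triangle inequality yields the angle property, so Zoutendijk's argument [4] applies. Under the strong Wolfe conditions and descent, convergence follows from the general theorem of Dai et al. [5]. We know of no answer for $1\le t\le2$ under the ordinary Wolfe, Goldstein or Armijo searches.

Other methods are known to fail. Powell [6] made the PRP method cycle, and Dai [7] and Mascarenhas [8, 9] did the same for BFGS. Recently, Diao [10] gave unbounded nonconvergent orbits of the HS and BFGS methods for all strong Wolfe constants. Those examples use exact searches, under which (3) converges, so they do not apply here. Lucambio Pérez and Prudente [11] showed that the FR method for vector optimization can fail under the standard Wolfe conditions.

In this paper we determine how far the convergence theorem of [1] extends to (3). We restart whenever descent fails, and use a Wolfe, Goldstein or backtracking search. Let $L$ be the Lipschitz constant of $g$, let $\Delta$ bound $f_1-\inf f$, and let $D<\infty$ bound the diameter of the initial level set. Put

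$$t^*=\max_\psi\ \sin\psi\,(1+\cos\psi)=3\sqrt3/4\approx1.299.$$

1) Global convergence is guaranteed if and only if $t\ge t^*$.

2) For $1\le t<t^*$, the worst-case value of $\liminf\|g_k\|$ has exact order $LD\sqrt{t^*-t}$.

3) For $t^*\le t\le3/2$, $\Delta\le LD^2$ and $\varepsilon$ below a constant multiple of $\sqrt{L\Delta}$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ has exact order

$$\frac{L\Delta}{\varepsilon^2}\cdot\frac1{t-t^*+(\varepsilon/(LD))^2}.\tag{4}$$

At $t=t^*$ this is $L^3D^2\Delta\,\varepsilon^{-4}$. The lower bound uses dimension $O(\log(LD/\varepsilon))$.

For backtracking, the matching examples in 2) and 3) take the first trial step to be a suitable constant multiple of $1/L$. We also show that the threshold disappears for convex functions, for the strong Wolfe search, and for the line search of [1] with uniformly conditioned matrices.

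Our counterexample follows [6–9] in prescribing a symmetric orbit first and fitting a function to it afterwards. Our lower bound uses the extension theorem of Wells [12], in the form given in [13], and a sum of circles at dyadic scales suggested by Assouad's embeddings [14].

Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 contains the examples, and Section 5 concludes.

## 2 The Conjugate Gradient Method

We use two assumptions.

H1) $f_1-\inf f\le\Delta<\infty$, and $\{x: f(x)\le f_1\}$ has diameter at most $D\in(0,\infty]$.

H2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

All our line searches impose, with $\gamma\in(0,1)$, the Armijo condition

$$f_{k+1}\le f_k+\gamma\alpha_kg_k^\top d_k.\tag{5}$$

In addition, one of the following rules is used.

(W) Wolfe: $g_{k+1}^\top d_k\ge\sigma g_k^\top d_k$, where $\gamma<\sigma<1$.

(G) Goldstein: $f_{k+1}\ge f_k+(1-\gamma)\alpha_kg_k^\top d_k$, where $\gamma<1/2$.

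(B) Backtracking: $\alpha_k$ is the first of $\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\dots$ to satisfy (5), where $\bar\alpha>0$ and $0<\rho<1$.

**Algorithm 1**

**Step 0** Choose $x_1$, $t\ge1$ and a line search rule. Put $k=1$.

**Step 1** Stop if $g_k=0$.

**Step 2** Compute $d_k$ from (2), (3). If $g_k^\top d_k\ge0$, restart with $d_k=-g_k$.

**Step 3** Find $\alpha_k>0$ by the line search, put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

**Remark 2.1** For $t\le2$, any step that overshoots the minimizer of $x^2/2$ is followed by a nondescent direction. The restart only removes this trivial breakdown. It is never triggered in the examples of Section 4.

We write

$$w_k=-\frac{g_k}{\|g_k\|},\quad v_k=\frac{d_k}{\|d_k\|},\quad e_k=w_k^\top v_k,\quad q_k=-\frac{g_k^\top d_k}{\|g_k\|^2},\quad \ell_k=\|x_{k+1}-x_k\|,$$

and $s_k=-w_k^\top v_{k-1}$. Thus $e_k\in(0,1]$ is the cosine in the angle property. For $k=1$ and at a restart, $e_k=q_k=1$. At all other iterations,

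$$d_k=\|g_k\|(w_k+b_kv_{k-1}),\qquad b_k=\frac{1-w_k^\top w_{k-1}}t\in[0,2],\qquad q_k=1-b_ks_k.\tag{6}$$

Hence $q_k\le3e_k$ always holds. Condition (5) reads

$$f_k-f_{k+1}\ge\gamma\ell_ke_k\|g_k\|.\tag{7}$$

Finally, put $\delta=\min\{t,2\}-t^*$.

## 3 Global Convergence and Complexity

In this section H1) and H2) hold. The first lemma says that a poor direction can only follow a long step, which is the idea behind Property (*) of Gilbert and Nocedal [15].

**Lemma 3.1** *There is $\nu>0$, depending only on $\gamma,\sigma,\rho$ and $\bar\alpha L$, such that the following hold.*

*1) If $q_k>1/2$, then $f_k-f_{k+1}\ge\gamma\nu\|g_k\|^2/(6L)$.*

*2) If $q_k\le1/2$, then $s_k\ge1/4$ and $L^2\ell_{k-1}^2\ge\|g_k-g_{k-1}\|^2\ge\|g_k\|\|g_{k-1}\|$.*

*Proof* 1) Here $e_k>1/6$ and $\|d_k\|>\|g_k\|/2$. By H2), rule (W) gives $L\ell_k\ge(1-\sigma)e_k\|g_k\|$, and rule (G) gives $L\ell_k\ge2\gamma e_k\|g_k\|$. Under (B), either $\alpha_k=\bar\alpha$, or $\alpha_k/\rho$ violates (5) and then $L\ell_k\ge2\rho(1-\gamma)e_k\|g_k\|$. So $L\ell_k\ge\nu\|g_k\|$, with $\nu$ equal to $(1-\sigma)/6$, $\gamma/3$ and $\min\{\bar\alpha L/2,\rho(1-\gamma)/3\}$, respectively. Now apply (7).

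2) By (6), $b_ks_k\ge1/2$. Hence $s_k\ge1/4$ and $b_k\ge1/2$, so that $w_k^\top w_{k-1}\le1/2$. Expanding $\|g_k-g_{k-1}\|^2$ gives the claim. ∎

Zoutendijk's argument controls the sum of the $e_k^2$. For this method we can control the sum of the $e_k$.

**Lemma 3.2** *If $\|g_k\|>\varepsilon$ for $1\le k\le N$, then*

$$\sum_{k=1}^{N-1}e_k\le S:=\frac{1+6/\nu}{\gamma}\cdot\frac{L\Delta}{\varepsilon^2}.$$

*Proof* Let $k<N$. If $q_{k+1}\le1/2$, then $\ell_k>\varepsilon/L$, and (7) gives $e_k\le L(f_k-f_{k+1})/(\gamma\varepsilon^2)$. Otherwise $e_k\le1\le6L(f_{k+1}-f_{k+2})/(\gamma\nu\varepsilon^2)$. Summing over $k$ proves the lemma. ∎

The next lemma produces the number $t^*$. It also shows that, at the threshold, a run of poor directions must drift along an almost constant vector

$$m_k=\sqrt3\,v_k-w_k.$$

Note that $\|m_k\|\le2$ and $m_k^\top v_k\ge\sqrt3-1$.

**Lemma 3.3** *There is an absolute constant $c_0\in(0,1/16]$ such that, for all $k\ge2$,*

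$$\delta+c_0\|m_k-m_{k-1}\|^2\le7(e_k+e_{k-1}).\tag{8}$$

*Proof* The left side is at most 2, so we may assume $e_k,e_{k-1}\le1/3$. Then iteration $k$ is not a restart, and (6) gives

$$(1-w_k^\top w_{k-1})s_k=t(1-q_k)\ge\min\{t,2\}-6e_k.\tag{9}$$

Put $v=v_{k-1}$, and write $w_{k-1}=e_{k-1}v+(1-e_{k-1}^2)^{1/2}u$ with a unit vector $u\perp v$. Then $\|w_{k-1}-u\|\le2e_{k-1}$. Define $r,r_1,r_2$ by

$$w_k=-\tfrac12u-\tfrac{\sqrt3}2v+r,\qquad r_1=-r^\top u,\qquad r_2=-r^\top v.$$

Since $\|w_k\|=1$, we have $r_1+\sqrt3r_2=-\|r\|^2$. Therefore

$$(1-w_k^\top u)s_k=\Big(\frac32+r_1\Big)\Big(\frac{\sqrt3}2+r_2\Big)=t^*-\frac{\sqrt3}2\|r\|^2+r_1r_2\le t^*-\frac13\|r\|^2.$$

Together with (9), this gives

$$\delta+\|r\|^2/3\le6e_k+2e_{k-1}.\tag{10}$$

Suppose that $\|r\|\le1/10$. Then $|s_k-\sqrt3/2|\le\|r\|$ keeps $s_k$ away from $\pm1$. By (6),

$$v_k=e_kw_k+\sqrt{1-e_k^2}\,\frac{v+s_kw_k}{\sqrt{1-s_k^2}}=2v+\sqrt3\,w_k+O(\|r\|+e_k),$$

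with an absolute implied constant. It follows that

$$m_k=\sqrt3\,v-u+O(\|r\|+e_k)=m_{k-1}+O(\|r\|+e_k+e_{k-1}).$$

If $\|r\|>1/10$, the last estimate is trivial. Thus $\|m_k-m_{k-1}\|^2\le C_0(\|r\|^2+e_k+e_{k-1})$ with $C_0$ absolute. Now (8) follows from (10) with $c_0=\min\{1/16,1/(3C_0)\}$. ∎

**Theorem 3.1** *Let $c_1=c_0/625$, and suppose that $\delta+c_1(\varepsilon/(LD))^2>0$. If $\|g_k\|>\varepsilon$ at $N$ consecutive iterations of Algorithm 1, then*

$$N\le C\,\frac{L\Delta}{\varepsilon^2}\cdot\frac1{\delta+c_1(\varepsilon/(LD))^2},\tag{11}$$

*where $C$ depends only on $\gamma,\sigma,\rho$ and $\bar\alpha L$. In particular, the method is globally convergent if $t>t^*$, or if $t=t^*$ and $D<\infty$. If $t<t^*$, every infinite run satisfies $\liminf\|g_k\|\le c_1^{-1/2}LD\sqrt{t^*-t}$.*

*Proof* The lemmas do not use $d_1=-g_1$, so we may number the iterations $1,\dots,N$. The point $x_1-g_1/L$ lowers $f$ by at least $\|g_1\|^2/(2L)$. Hence $L\Delta/\varepsilon^2\ge1/2$ and $R:=LD/\varepsilon\ge1$.

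Summing (8) over $2\le k\le N-1$ gives $(N-2)\delta\le14S$. This proves (11) when $\delta\ge c_1R^{-2}$, which includes the case $D=\infty$.

Now let $\delta<c_1R^{-2}$, and put $K=\lfloor4R\rfloor+1\le5R$. Consider a block $I=\{i+1,\dots,i+K\}\subseteq\{2,\dots,N-1\}$. We claim that

$$\max_{k\in I}e_k>\frac16\qquad\text{or}\qquad\sum_{k\in I}\|m_k-m_{k-1}\|>\frac15.\tag{12}$$

Suppose that both fail. For $k\in I$ we then have $q_k\le1/2$, so $\ell_{k-1}>\varepsilon/L$ by Lemma 3.1. Also $m_i^\top v_{k-1}\ge\sqrt3-1-1/5>1/2$. Consequently

$$2D\ge m_i^\top(x_{i+K}-x_i)\ge K\varepsilon/(2L),$$

which contradicts $K>4R$.

In the first case of (12), $\sum_{k\in I}e_k>c_0/(25K)$. In the second, the Cauchy–Schwarz inequality gives $\sum_{k\in I}\|m_k-m_{k-1}\|^2>1/(25K)$. In either case, (8) implies

$$8\sum_{k\in I}(e_k+e_{k-1})\ge K\delta+\frac{c_0}{25K}\ge K(\delta+c_1R^{-2}).$$

Adding over disjoint blocks and using Lemma 3.2, we obtain

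$$N\le K+1+\frac{16S}{\delta+c_1R^{-2}}.$$

Since $K+1\le6R^2\le12c_1/(\delta+c_1R^{-2})$, this proves (11). The other assertions follow by applying (11) to the tails of the sequence. ∎

The following result covers the settings that have no threshold.

**Theorem 3.2** *Let $t\ge1$. In each of the following cases, at most $CL\Delta/\varepsilon^2$ consecutive iterations have $\|g_k\|>\varepsilon$.*

*1) The steps satisfy (5) and $|g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|$.*

*2) As in [1], backtracking starts from $-g_k^\top d_k/(d_k^\top Q_kd_k)$, where $0\prec\lambda_{\min}I\preceq Q_k\preceq\lambda_{\max}I$.*

*3) $f$ is convex, and (W), (G) or (B) is used.*

*Here $C$ depends only on $\gamma,\sigma,\rho,\bar\alpha L,\lambda_{\min}/L$ and $\lambda_{\max}/L$.*

*Proof* In case 2) the first trial step has length $e_k\|g_k\|/(v_k^\top Q_kv_k)$. So Lemma 3.1 holds there too, with $\nu=\min\{L/(6\lambda_{\max}),\rho(1-\gamma)/3\}$.

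Let $\|g_k\|,\|g_{k+1}\|>\varepsilon$. If $q_{k+1}>1/2$, step $k+1$ lowers $f$ by at least a constant times $\varepsilon^2/L$. Otherwise $\ell_k>\varepsilon/L$, $s_{k+1}\ge1/4$ and $\|g_{k+1}-g_k\|>\varepsilon$. The three cases then give, respectively,

$$\sigma e_k\|g_k\|\ge\frac\varepsilon4,\qquad e_k\|g_k\|\ge\lambda_{\min}\ell_k,\qquad \ell_ke_k\|g_k\|\ge f_{k+1}-f_k-g_k^\top(x_{k+1}-x_k)\ge\frac{\varepsilon^2}{2L}.$$

The last inequality is the standard bound for smooth convex functions. By (7), step $k$ now lowers $f$ by at least a constant times $\varepsilon^2/L$. Summation proves the theorem. ∎

**Remark 3.1** The mechanism is not confined to (3). For any formula $\beta_k$, put $b_k=\beta_k\|d_{k-1}\|/\|g_k\|$, and suppose that $|b_k|\le M$ and $|b_k|\sin\angle(g_k,g_{k-1})\le\tau<1$. Since $|s_k|\le\sin\angle(g_k,g_{k-1})+e_{k-1}$, we get $(1+M)e_k+Me_{k-1}\ge1-\tau$. Zoutendijk's condition then gives global convergence under (W). This improves the usual test $|b_k|\le\tau<1$ by the sine factor. Formula (3) has $\tau=t^*/t$, so Theorem 4.1 below shows that no $\tau>1$ is sufficient.

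## 4 Counterexample and Lower Bound

Both examples start from a polygon, to which we attach gradients that make the method follow it.

Let $x_{k+1}-x_k=\ell_kv_k$ with $\ell_k>0$ and $\|v_k\|=1$. Write $a_k=v_k^\top v_{k-1}=\cos\psi_k$ and $a_k'=v_k^\top v_{k-2}$. Given angles $\eta_k$, define

$$b_k=\frac{\cos\eta_k}{\sin\psi_k},\qquad P_k=\frac{\cos(\psi_k-\eta_k)}{\sin\psi_k},\qquad w_k=P_kv_k-b_kv_{k-1},\qquad g_k=-\frac{\ell_k}{P_k}w_k.\tag{13}$$

Direct calculation gives $\|w_k\|=1$, $w_k^\top v_k=\sin\eta_k$ and $w_k^\top v_{k-1}=-\sin(\psi_k-\eta_k)$. It also gives

$$T_k:=\frac{1-w_k^\top w_{k-1}}{b_k}=\frac{1+P_k(b_{k-1}a_k'-P_{k-1}a_k)}{b_k}+\sin\eta_{k-1}.\tag{14}$$

**Lemma 4.1** *Let $1\le t\le3/2$. Suppose that $0<\eta_k<\psi_k<\pi/2$ for $k\ge2$, that $\eta_2\le\pi/4$, and that $T_k=t$ for $k\ge3$. Then $x_1,x_2,g_1,g_2$ can be redefined so that*

$$\|x_1-x_2\|=\tfrac18,\qquad\|x_2-x_3\|=\tfrac14,\qquad\tfrac1{12}\le\|g_1\|,\|g_2\|\le1,$$

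*and so that (2), (3) give $d_k=x_{k+1}-x_k$ and $g_k^\top d_k<0\le g_{k+1}^\top d_k$ for every $k\ge1$.*

*Proof* Write $v_2=\sin\eta_2\,w_2+\cos\eta_2\,z$ with a unit vector $z\perp w_2$. For $0\le s<1$ put $\tilde v=-sw_2+\sqrt{1-s^2}\,z$. Then

$$w_2+\frac{1-w_2^\top\tilde v}t\,\tilde v=\frac{t-s(1+s)}t\,w_2+\frac{(1+s)\sqrt{1-s^2}}t\,z.$$

The ratio of the two coefficients is $t\ge1$ at $s=0$, and it vanishes at some $s_0<0.83$. So it equals $\tan\eta_2$ for some $s\in[0,s_0)$. For this $s$, the displayed vector is $\tilde Pv_2$ with $1/3\le\tilde P\le3$. Set

$$x_2=x_3-v_2/4,\qquad g_2=-w_2/(4\tilde P),\qquad x_1=x_2-\tilde v/8,\qquad g_1=-\tilde v/8.$$

By (6), $d_1=x_2-x_1$ and $d_2=x_3-x_2$. For $k\ge3$, the equation $T_k=t$ says that the numbers $b_k$ in (6) and (13) agree. By induction, $d_k=\|g_k\|P_kv_k=\ell_kv_k$. The sign conditions follow from $s\ge0$ and $0<\eta_k<\psi_k$. ∎

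Put $\theta=1/2$ if $\gamma<1/2$, and $\theta=1$ otherwise. In the situation of Lemma 4.1, suppose that $(f_{k+1}-f_k)/(g_k^\top d_k)$ is sufficiently close to $\theta$. Then $\alpha_k=1$ satisfies (5), (W) and, when $\gamma<1/2$, (G). It is also the step chosen by (B) with $\bar\alpha=1$. For $k=2,1$ we always define $f_k=f_{k+1}-\theta g_k^\top d_k$, so that $0<f_1-f_3\le1$.

**Theorem 4.1** *Let $1\le t<t^*$, and fix the line search constants, with $\bar\alpha=1$. There are a coercive $f\in C^\infty(R^3)$ and a point $x_1$ for which Algorithm 1 has a run with $\alpha_k=1$, no restart, and $\|g_k\|\ge1/12$ for all $k$. Moreover, H1) and H2) hold with $L\le C$ and $D\le C/\sqrt{t^*-t}$, where $C$ is absolute.*

*Proof* **Step 1: a closed polygon.** Let $p$ be the least even integer $p\ge16$ such that $\omega=2\pi/p$ satisfies $\sqrt3(1-\cos\omega)<t^*-t$. Then $p=O((t^*-t)^{-1/2})$. Let $U$ rotate the first two coordinates through $\omega$ and reverse the third, so that $U^p=I$.

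For $a\in[1/2,9/10]$ put

$$\kappa=\frac{1+a}{1+\cos\omega}\in(3/4,1),\qquad V=(\sqrt\kappa,0,\sqrt{1-\kappa})^\top.$$

Then $V^\top UV=a$ and $a':=V^\top U^2V=1-2(1+a)(1-\cos\omega)<1$. For $v_k=U^kV$ and $\eta_k=0$, formula (14) becomes

$$T=\sqrt{1-a^2}+\frac{a(a'-a^2)}{\sqrt{1-a^2}}.$$

At $a=1/2$ this equals $t^*-\sqrt3(1-\cos\omega)>t$. At $a=9/10$ it is at most $(1+a)\sqrt{1-a^2}<1$. Fix $a$ with $T=t$. Since $t\ge1$, we have

$$0<a'-a^2<1-a^2.\tag{15}$$

Put $X=(U-I)^{-1}V$. The $p$ points $U^jX$ form a closed polygon with edges $U^jV$. They project onto a regular $p$-gon of side $\sqrt\kappa$. Thus their mutual distances exceed $0.8$, and $\|X\|\le p/4+1/2$.

**Step 2: an orbit that approaches the polygon.** For $\mu\in[1/4,1/2]$, $Z\in R^3$ and a small $\lambda_0>0$, put

$$Y=(\mu U-I)^{-1}Z,\qquad\lambda_k=\mu^k\lambda_0,\qquad x_k=U^k(X+\lambda_kY).$$

Then $x_{k+1}-x_k=U^k(V+\lambda_kZ)$. Let $v(\lambda)=(V+\lambda Z)/\|V+\lambda Z\|$. With $\lambda=\lambda_{k-1}$, the triple $(v_{k-2},v_{k-1},v_k)$ is an orthogonal image of

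$$\big(v(\lambda/\mu),\ Uv(\lambda),\ U^2v(\mu\lambda)\big).\tag{16}$$

Hence $T_k=G(\lambda_{k-1},\eta_{k-1},\eta_k)$, where $G$ is analytic near the origin and $G(0,0,0)=t$.

At $\eta=0$, the quantities in (13) satisfy $\partial b/\partial\eta=0$, $\partial P/\partial\eta=1$ and $P/b=a$. So the partial derivatives of $G$ at the origin in its second and third arguments are

$$G_2=1-a^2,\qquad G_3=a'-a^2.$$

By (15) and the implicit function theorem, $G=t$ is locally equivalent to $\eta_{k-1}=\Phi(\lambda,\eta_k)$. Here $\Phi$ is holomorphic, $\Phi(0,0)=0$ and $|\Phi_\eta(0,0)|<1$.

Choose $r_1,r_2>0$ and $q<1$ such that $|\Phi_\eta|\le q$ and $|\Phi(\lambda,0)|\le(1-q)r_2$ whenever $|\lambda|\le r_1$ and $|\eta|\le r_2$. Consider the holomorphic functions on $|\lambda|<r_1$ that are bounded by $r_2$, real on the real axis, and zero at 0. On this set, the map $\eta\mapsto\Phi(\lambda,\eta(\mu\lambda))$ is a contraction in the supremum norm. Let $\eta(\lambda)$ be its fixed point. Then $\eta_k=\eta(\lambda_k)$ solves all the equations $T_k=t$.

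Formula (13) now gives $g_k=U^k\hat g(\lambda_k)$, where $\hat g$ is analytic near 0 and

$$\hat g(0)=a^{-1}U^{-1}V-V,\qquad\|\hat g(0)\|=\sqrt{1-a^2}/a\in[0.48,\sqrt3].$$

**Step 3: the choice of $\mu$ and $Z$.** Differentiating the equation for $\eta$ gives

$$A(Z):=\eta'(0)=-\frac{\mu^{-1}\Lambda_0(Z)+\Lambda_1(Z)+\mu\Lambda_2(Z)}{G_2+\mu G_3}.\tag{17}$$

The linear forms $\Lambda_0,\Lambda_1,\Lambda_2$ come from the three entries of (16). They do not depend on $\mu$, and their norms are bounded by an absolute constant because $a\in[1/2,9/10]$. They vanish at $Z=V$, since then $v(\lambda)\equiv V$.

We check that $\Lambda_0\ne0$. The matrix $U$ has three distinct eigenvalues, and $V$ has a nonzero component along each eigenvector. So $V,UV,U^2V$ are linearly independent. Take $Z\ne0$ orthogonal to $V$ and $UV$. Moving the first entry of (16) in this direction leaves $a_{k-1}$ unchanged to first order, and changes $a_k'$ at the rate $Z^\top U^2V\ne0$. Since $\partial T_k/\partial a_k'>0$, we get $\Lambda_0(Z)\ne0$. Therefore $A\ne0$ for all but finitely many $\mu$.

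Next consider the linear form

$$B(Z):=\hat g(0)^\top Y=-\sum_{j\ge0}\mu^j\,\hat g(0)^\top U^jZ.$$

The coefficient of $\mu$ in $B(V)$ is $-(a'-a^2)/a\ne0$. So $B(V)\ne0$ for all but finitely many $\mu\in[1/4,1/2]$.

Fix $\mu$ outside both exceptional sets. Since $A(V)=0$, the forms $A$ and $B$ are linearly independent. We may therefore choose $Z$ with

$$A(Z)>0,\qquad(1-\mu)B(Z)=\theta\|\hat g(0)\|A(Z),\qquad\|Y\|=1.$$

Then $\|Z\|\le3/2$. By (17) and (13), $|\eta'(0)|$ and $\|\hat g'(0)\|$ are bounded by absolute constants.

Put $\varphi(\lambda)=\int_0^\lambda\hat g(u)^\top Y\,du$ and $f_k=\varphi(\lambda_k)$ for $k\ge3$. As $\lambda_0\to0$, uniformly in $k\ge3$,

$$\frac{f_{k+1}-f_k}{g_k^\top(x_{k+1}-x_k)}=\frac{\varphi(\lambda_k)-\varphi(\mu\lambda_k)}{\|\hat g(\lambda_k)\|\,\|V+\lambda_kZ\|\sin\eta(\lambda_k)}\longrightarrow\theta.$$

For small $\lambda_0$ the angles $\eta_k$ are positive and small, so Lemma 4.1 applies. We redefine the first two points accordingly. All unit steps are then admissible, and $\|g_k\|\ge1/12$.

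**Step 4: the function.** Near $X$ define

$$F(X+\lambda Y+z)=\varphi(\lambda)+\hat g(\lambda)^\top z,\qquad z\perp Y.$$

Then $F(X)=0$, $\nabla F(X+\lambda Y)=\hat g(\lambda)$ and $\|\nabla^2F(X)\|\le2\|\hat g'(0)\|$.

Fix a smooth cutoff $\chi$ that equals 1 for $\|y\|\le1/2$ and 0 for $\|y\|\ge1$. For a small $r\le1/100$ put

$$F_0(X+y)=\chi(100y)\,\hat g(0)^\top y+\chi(y/r)\big(F(X+y)-\hat g(0)^\top y\big).$$

The last bracket and its gradient vanish at $y=0$. So for small $r$ the Hessian of $F_0$ is bounded by an absolute constant. Also $F_0=F$ within distance $r/2$ of $X$. We take $\lambda_0<r/2$.

Fix a smooth function $\Psi$ of one variable that vanishes on $(-\infty,0]$, has $0\le\Psi''\le1$, and has $\Psi''=1$ on $[1,\infty)$. Define

$$f(x)=\sum_{j=0}^{p-1}F_0(U^{-j}x)+\sum_{i=1}^2\chi\big(100(x-x_i)\big)\big(f_i+g_i^\top(x-x_i)\big)+\Psi(\|x\|-p).$$

The terms have disjoint supports. Hence $f$ takes the prescribed values and gradients at all $x_k$, and its Hessian is bounded by an absolute constant. Since $f_1=O(1)$, the initial level set lies in a ball of radius $p+O(1)$. ∎

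Replacing $f$ by $f/\bar\alpha$ gives the same run for any first trial step $\bar\alpha$. Theorems 3.1 and 4.1 prove assertions 1) and 2) of the Introduction.

For $t\ge t^*$ the polygon cannot close, and we need a long polygon that stays away from itself in a small ball. We use the following extension theorem.

**Lemma 4.2** ([12]; [13, Theorem 3.4]) *Let $M>0$, and suppose that finitely many triples $(x_i,f_i,g_i)$ satisfy, for all $i,j$,*

$$f_j\le f_i+\tfrac12(g_i+g_j)^\top(x_j-x_i)+\tfrac M4\|x_i-x_j\|^2-\tfrac1{4M}\|g_i-g_j\|^2.\tag{18}$$

*Let $\tilde F$ be the convex envelope of*

$$x\mapsto\min_i\big\{f_i+g_i^\top(x-x_i)+\tfrac M2\|x-x_i\|^2\big\}+\tfrac M2\|x\|^2.$$

*Then $F=\tilde F-\frac M2\|\cdot\|^2$ has an $M$-Lipschitz gradient, $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$.*

Because a constant plus $\frac M2\|x\|^2$ is convex, the formula also shows that $F\ge\min_i\{f_i-\|g_i\|^2/(2M)\}$.

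**Theorem 4.2** *There are absolute constants $c,L_*>0$ with the following property. Let $t^*\le t\le3/2$, $D<\infty$, $\Delta\le LD^2$ and $0<\varepsilon\le c\sqrt{L\Delta}$. Fix the line search constants, with $\bar\alpha=L_*/L$. Then there are $f$ and $x_1$ satisfying H1), H2) in dimension $O(\log(LD/\varepsilon))$, and a run of Algorithm 1 whose first $N$ iterates have $\|g_k\|>\varepsilon$, where*

$$N\ge c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac1{t-t^*+(\varepsilon/(LD))^2}.$$

*These iterates are generated with the constant step $L_*/L$ and without restart.*

*Proof* We first work with unit steps. Let $R\ge2$ and $1\le E\le R^2$, and put

$$\zeta=t-t^*+R^{-2}<1/2,\qquad N=\lceil E/\zeta\rceil.$$

Then $N\zeta\le2E$ and $3\le N\le2R^4$.

**Step 1: the polygon.** Let $\omega_j=2^{-j-1}/R$, and let $J\ge0$ be the least integer with $N\omega_J\le2$. Then $J\le\log_2N$, and $1/\omega_J<N$ if $J\ge1$. Put $r_0=1/\omega_0$, $r_j=(1+\zeta/\omega_j)^{1/2}$ for $j\ge1$, and

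$$y_k=\big(r_j\cos k\omega_j,\ r_j\sin k\omega_j\big)_{j=0}^J\in R^{2J+2}.$$

We have $\|y_k\|^2\le4R^2+J+2\zeta N\le10R^2$. The number $h=\|y_{k+1}-y_k\|$ does not depend on $k$. Since $0.8u\le2\sin(u/2)\le u$ on $[0,2]$,

$$0.64\le h^2\le1+\sum_{j\ge1}(\omega_j^2+\zeta\omega_j)<1.2.$$

Let $1\le m\le N$. If $m\omega_0\le2$, the component $j=0$ gives $\|y_{k+m}-y_k\|\ge0.8m$. Otherwise some $j\in\{1,\dots,J\}$ has $1<m\omega_j\le2$, and that component gives $\|y_{k+m}-y_k\|\ge0.8r_j$. In both cases,

$$\|y_{k+m}-y_k\|^2\ge0.64\max\{1,m\zeta/2\}.\tag{19}$$

The inner product of $(y_{k+1}-y_k)/h$ with its shift by $m$ is a weighted mean $\Gamma_m$ of the numbers $\cos m\omega_j$. The weights do not depend on $k$. Put $\kappa=3/(2+2\Gamma_1)\in(3/4,1)$ and

$$x_k=\Big(\frac{\sqrt\kappa}h\,y_k,\ \frac{(-1)^{k+1}}2\sqrt{1-\kappa}\Big)\in R^{2J+3}.$$

Then $\ell_k=1$, $a_k=1/2$ and $a_k'=1-\xi$, where $\xi=\kappa(1-\Gamma_2)\in(0,1/(2R^2)]$. By (19),

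$$\|x_{k+m}-x_k\|^2\ge0.4\max\{1,m\zeta/2\},\qquad1\le m\le N.\tag{20}$$

**Step 2: the gradients.** Take a constant angle $\eta_k=\eta\in[0,\pi/6]$. Then $P_k=P\in[1/\sqrt3,1]$, and (14) becomes $T_k=H(\eta)-P\xi$, where

$$H(\eta)=\frac{\sqrt3\cos^2(\pi/6-\eta)}{\cos\eta}\ge t^*\cos\eta+\frac32\sin\eta\ge t^*+\sin\eta.$$

At $\eta=0$ we have $T_k=t^*-\xi/\sqrt3<t$. At $\eta=\pi/6$ we have $T_k=2-\xi>t$. So some $\eta\in(0,\pi/6)$ gives $T_k=t$ for all $k$, and

$$\sin\eta\le t-t^*+\xi\le\zeta.$$

Apply Lemma 4.1 and keep the first $N$ points. They satisfy $1/12\le\|g_k\|\le2$ and $\|x_k\|\le5R$. Their mutual distances are at least $1/8$.

**Step 3: the function.** Put $f_N=0$ and $f_k=f_{k+1}-\theta g_k^\top d_k$ for $k<N$. For $k\ge3$ we have $f_k-f_{k+1}=\theta\sin\eta/P\le\sqrt3\,\zeta$. Thus (20) gives $|f_i-f_j|\le9\|x_i-x_j\|^2$ for $i,j\ge3$.

If $i\le2<j$, then $\|x_3-x_j\|\le4\|x_i-x_j\|$. Recall also that $f_1-f_3\le1$. Hence, for all $i\ne j$,

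$$|f_i-f_j|\le208\|x_i-x_j\|^2,\qquad\|g_i\|\le16\|x_i-x_j\|.$$

So (18) holds with $M=1000$. Let $F\ge-1$ be the function from Lemma 4.2, and put

$$f(x)=F(x)+\max\{\|x\|-5R,0\}^2.$$

Its gradient is $L_*$-Lipschitz with $L_*=1002$, and it interpolates the data. Moreover, $f_1-\inf f\le2+2\sqrt3E\le6E$. The initial level set lies in the ball of radius $5R+\sqrt{6E}$, so its diameter is at most $15R$.

**Step 4: scaling.** Replace $f$ by $13\varepsilon\lambda f(x/\lambda)$, where $\lambda=13\varepsilon L_*/L$. The gradient becomes $L$-Lipschitz, the steps become $L_*/L$, and the $N$ gradient norms exceed $\varepsilon$. The initial gap is at most $1014L_*\varepsilon^2E/L$, and the diameter is at most $195L_*\varepsilon R/L$.

Put $c_2=1/(195L_*)$, $R=c_2LD/\varepsilon$ and $E=c_2^2L\Delta/\varepsilon^2$. Then H1) holds. The conditions $R\ge2$ and $1\le E\le R^2$ follow from $\Delta\le LD^2$ and $\varepsilon\le c_2\sqrt{L\Delta}/2$. Finally, $N\ge E/\zeta$ gives the stated bound with $c=c_2^4$. ∎

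Theorems 3.1 and 4.2 prove (4). The restriction $\Delta\le LD^2$ loses nothing, since H1) and H2) imply $f_1-\inf f\le LD^2/2$. Letting $D\to\infty$ shows that at $t=t^*$ there is no iteration bound in terms of $L$, $\Delta$ and $\varepsilon$ alone.

## 5 Conclusions

For functions with a Lipschitz gradient and a bounded level set, and for the Wolfe, Goldstein and backtracking searches, the convergence guarantee of [1] extends to the parameter (3), with a restart at nondescent directions, exactly when $t\ge3\sqrt3/4$. Below this value the gradient norm can stall at order $LD\sqrt{t^*-t}$. At this value the method converges, but its worst-case complexity rises from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$.

We have not determined the threshold for functions of two variables. We also do not know whether the order $\varepsilon^{-4}$ is attained in a fixed dimension.
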